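# A Cube-Root Law for Worst-Case Topology Learning over Weak Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning over a weak graph, $S$ sending sub-networks shape the beliefs of a receiving agent about $H$ hypotheses. Matta, Bordignon, Santos and Sayed showed that the decay rates of these beliefs determine the aggregate influence of each sub-network exactly when a certain matrix has rank $S$, which requires $H\ge S$. We ask how much can be gained by using the entire belief stream. We consider networks with at most $N$ agents, bounded mixing time, independent data, light-tailed log-likelihood ratios, and known sending models. With full rank, the worst-case observation time is bounded in $N$. With deficient rank, and log-likelihood ratios that are finitely valued or satisfy a mild density condition, *every* estimator needs time at least $\frac13\exp(c(N/\epsilon)^{1/3})$ to reach accuracy $\epsilon$, for large $N$ and $N^{-1/2}\le\epsilon\le\epsilon_0$. Under a diversity condition on the cumulants of the senders, we match this bound up to a logarithmic factor in the exponent. Both results apply to almost every Beta model and almost every finite-alphabet model with $3\le H<S$. For these models, crossing $H=S$ raises the time for a fixed small accuracy from $O(1)$ to $\exp(N^{1/3+o(1)})$. For rank-deficient Gaussian models, no finite time suffices.

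## I. Introduction

Agents in a social learning network revise their beliefs by combining private data with the beliefs of their neighbors. Over a *weak graph*, some groups of agents broadcast without listening, and these sending sub-networks end up determining the opinions of everyone else [1]–[3]. An observer who monitors one receiving agent may then wish to know what share of the influence comes from each sending sub-network. This is the *macroscopic topology learning* problem of [1].

The solution in [1] uses the exponential decay rates of the monitored beliefs. Together with normalization, they give at most $H$ independent linear equations for $S$ unknowns, so the method requires $H\ge S$. However, the rates are only time averages, and the fluctuations around them also depend on the network. This raises two questions. Can an observer who uses the whole stream get past the condition $H\ge S$? If so, for how long must the stream be observed?

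### A. Related Work

Log-belief diffusion over strongly connected graphs is analyzed in [4], [5], and learning over weak graphs in [2], [3]. The closest work is [1], with its conference version [6]. It proves that the decay rates identify the influences if and only if a matrix built from Kullback–Leibler (KL) divergences has rank $S$. It also shows that this rank is $2$ for a structured Gaussian model, and is generically $S$ when $H\ge S$. These results concern limiting data and do not constrain other estimators. Later methods [7], [8] recover combination matrices from belief streams, but they observe all agents. We are not aware of an earlier finite-time bound for the problem of [1] without the rank condition.

Several of our tools come from other areas. Cumulants are a classical device in blind identification [9]. Chen, De and Servedio [10] use them to estimate the power sums of the weights in a linear combination of independent variables. Diakonikolas, Kane and Stewart [11, Prop. 14] match power sums through Chebyshev polynomials to obtain an exponential lower bound for estimating individual Poisson binomial parameters. Pairing polynomial approximation with moment matching is a familiar route to minimax rates [12]. Finally, we use a variant of Kane's theorem on equal-weight quadrature [13], in the form presented in [14].

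In our problem the target is the *first* power sum of the weights within each sub-network. Higher cumulants do not contain it, and the mean does not separate it from those of the other sub-networks. The weights must also add up to one, and the observations are filtered by an unknown network.

### B. Main Results

Let $T^\star$ be the worst-case time needed to learn all influences within $\epsilon$. Throughout, the data are independent, the log-likelihood ratios have an exponential moment, and the sending models are known. In this summary the mixing time is fixed.

With full rank, $T^\star$ is bounded independently of $N$ (Theorem 1). Our first contribution is a lower bound for deficient rank, valid under a mild regularity condition (Theorem 2). Our second is an estimator that needs no rank condition when the senders have sufficiently diverse cumulants (Theorem 3). When both apply, for large $N$ and $N^{-1/2}\le\epsilon\le\epsilon_0$,

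$$
\boxed{\;c\,(N/\epsilon)^{1/3}\;\le\;\log T^\star\;\le\;C\,(N/\epsilon)^{1/3}\log N\;}\tag{1}
$$

Theorem 4 verifies the conditions for almost every model in two families with $H\ge3$, one of which contains the Beta example of [1]. Proposition 1 shows that some diversity is indispensable: rank-deficient Gaussian models defeat every estimator at every time.

*Notation.* The norm $\|\cdot\|$ is Euclidean, also for tensors. The total variation distance between the laws of $X$ and $X'$ is $\mathrm{TV}(X,X')$. For a vector $u$, we write $p_m(u)=\sum_j u_j^m$. Positive constants $c,C$ may change from line to line and never depend on $N$, $\epsilon$, or the mixing time.

## II. Background

### A. Data Model and Social Learning Algorithm

At time $i$, agent $\ell$ observes $\xi_{\ell,i}\sim f_\ell$ and evaluates likelihoods $L_\ell(\cdot|\theta)$ for $\theta=1,\dots,H$. Starting from uniform beliefs, the agents run

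$$
\psi_{\ell,i}(\theta)\propto\mu_{\ell,i-1}(\theta)L_\ell(\xi_{\ell,i}|\theta),\qquad 
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}},
$$

where $A=[a_{\ell k}]$ is nonnegative and its columns sum to one. Fix an agent $k$, and define vectors in $\mathbb R^{H-1}$ by

$$
z_{\ell,i}(\theta)=\log\frac{L_\ell(\xi_{\ell,i}|\theta)}{L_\ell(\xi_{\ell,i}|H)},\qquad 
\lambda_i(\theta)=\log\frac{\psi_{k,i}(\theta)}{\psi_{k,i}(H)}.
$$

Observing $\psi_{k,i}$ is equivalent to observing $\lambda_i$. Let $\pi_t$ be the $k$-th column of $A^t$, and write $z_i[q]=\sum_\ell q_\ell z_{\ell,i}$ for any vector $q$. Iterating the algorithm gives

$$
\boxed{\;\lambda_i=\sum_{t=0}^{i-1}z_{i-t}[\pi_t]\;}\tag{2}
$$

### B. Weak Graphs

A weak graph has sending sub-networks $\mathcal N_1,\dots,\mathcal N_S$, with $S\ge2$. Each is strongly connected, contains a self-loop, and listens to nobody outside itself. The remaining agents are receiving agents, and each is reachable from every $\mathcal N_s$. We take $k$ to be a receiving agent.

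It is known that $\pi_t$ converges geometrically to a probability vector $\omega$ supported on the senders [2]. Let $\omega^{(s)}$ be its restriction to $\mathcal N_s$. The target is the vector $x$ of aggregate influences:

$$
x_s=\sum_{\ell\in\mathcal N_s}\omega_\ell=p_1(\omega^{(s)}).
$$

**Assumption 1 (Standing Model).** The data are independent across agents and i.i.d. over time. The agents in $\mathcal N_s$ share a distribution $f^{(s)}$ and likelihoods $L^{(s)}$, both known to the observer. For some known $B\ge1$, every agent satisfies $\mathbb E\exp(\|z_{\ell,i}\|/B)\le2$. □

The models of the receiving agents are otherwise arbitrary and unknown. We denote by $z^{(s)}$ a generic log-likelihood ratio vector from $\mathcal N_s$. Assumption 1 implies $\mathbb E\|z_{\ell,i}\|^m\le m!\,B^m$.

## III. Topology Learning in Finite Time

For $\tau\ge1$, let $\mathcal G(N,\tau)$ be the class of weak graphs with the given $S$ sending models, at most $N$ agents, and

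$$
\|\pi_t-\omega\|_1\le2^{2-t/\tau}\quad\text{for all }t\ge0.\tag{3}
$$

Every weak graph satisfies (3) for some mixing time $\tau$. Since $1-2^{-1/\tau}\ge1/(2\tau)$, we have

$$
\sum_{t\ge I}\|\pi_t-\omega\|_1\le8\tau\,2^{-I/\tau}.\tag{4}
$$

We define $T^\star(N,\tau,\epsilon)$ as the least $T$ for which some estimator $\widehat x$, based on $\psi_{k,1},\dots,\psi_{k,T}$, satisfies

$$
\mathbb P\big[\|\widehat x-x\|_\infty\le\epsilon\big]\ge2/3\quad\text{for every network in }\mathcal G(N,\tau).
$$

If there is no such $T$, then $T^\star=\infty$. Introduce the $H\times S$ matrix

$$
\Lambda=\begin{bmatrix}\mathbb Ez^{(1)}&\cdots&\mathbb Ez^{(S)}\\1&\cdots&1\end{bmatrix}.
$$

With $d_{\theta s}$ the KL divergence from $f^{(s)}$ to $L^{(s)}(\cdot|\theta)$, we have $\mathbb Ez^{(s)}(\theta)=d_{Hs}-d_{\theta s}$. Hence $\Lambda$ has the same row space as the matrix $C_k$ of [1], and the feasibility condition of [1, Lemma 1] reads $\operatorname{rank}(\Lambda)=S$. As a baseline, we record a finite-time version of its positive part.

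**Theorem 1 (Full Rank).** *Under Assumption 1, if $\operatorname{rank}(\Lambda)=S$, then $T^\star\le C(\epsilon^{-2}+\tau/\epsilon)$ for all $N$ and $0<\epsilon<1$.*

*Proof.* By (2) and (4), the mean of $\lambda_T/T$ is within $8B\tau/T$ of $\sum_sx_s\mathbb Ez^{(s)}$. Since $\|\pi_t\|\le1$, its total variance is at most $2B^2/T$. Append a $1$ to $\lambda_T/T$, apply a left inverse of $\Lambda$, and use Markov's inequality. ∎

## IV. How Costly Is Rank Deficiency?

### A. A Lower Bound for All Estimators

**Assumption 2 (Regularity).** For each $s$, one of the following holds:

(a) some finite sum of independent copies of $z^{(s)}$ has a nonzero absolutely continuous component on its affine hull;

(b) $z^{(s)}$ takes finitely many values. □

**Theorem 2 (Cube-Root Lower Bound).** *Let Assumptions 1 and 2 hold, let $\operatorname{rank}(\Lambda)<S$, and fix a probability vector $x^\circ$ with $S$ positive entries. There are positive constants $c,\epsilon_0,N_0$ with the following property. For $N\ge N_0$ and $N^{-1/2}\le\epsilon\le\epsilon_0$, the class $\mathcal G(N,1)$ contains two networks such that:*

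1. *they have the same directed graph, and $k$ is the only receiving agent;*
2. *their influence vectors satisfy $x=x^\circ$ and $\|x-x'\|_\infty=3\epsilon$;*
3. *for every $T$, their belief streams at $k$ up to time $T$ are within total variation distance $T\exp(-c(N/\epsilon)^{1/3})$.*

*Consequently, for every $\tau\ge1$,*

$$
\boxed{\;T^\star(N,\tau,\epsilon)\ge\tfrac13\exp\!\big(c\,(N/\epsilon)^{1/3}\big)\;}
$$

*Proof.* See Appendices A and B.

**Remark 1 (Side Information).** The bound covers every model satisfying Assumptions 1 and 2 with $H<S$. The proof shows that it persists if the observer is also given all links, all sub-network sizes, and the private data of agent $k$. The hard networks mix in constant time, so slow propagation plays no role. □

The hard networks are built from the following lemma.

**Lemma 1 (Reduction to a Weighted Sum).** *Let $\omega$ be a positive probability vector on $\mathcal N_1\cup\dots\cup\mathcal N_S$. There is a network with mixing time $1$, one receiving agent, and limiting weights $\omega$, whose graph depends only on the sub-network sizes. If $\omega,\omega'$ are two such vectors, the corresponding streams up to time $T$ are within distance $T\cdot\mathrm{TV}(z_1[\omega],z_1[\omega'])$.*

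*Proof.* Set $a_{\ell\ell'}=\omega_\ell/x_s$ for $\ell,\ell'\in\mathcal N_s$. Set $a_{\ell k}=\omega_\ell/2$ for each sender $\ell$, and $a_{kk}=1/2$. Give $k$ the model of $\mathcal N_1$. Then $A\omega=\omega$ and $\pi_t=2^{-t}e_k+(1-2^{-t})\omega$, with $e_k$ the $k$-th unit vector. Thus (3) holds with $\tau=1$, and

$$
\lambda_i=\sum_{t=0}^{i-1}\big(2^{-t}z_{k,i-t}+(1-2^{-t})\,z_{i-t}[\omega]\big).
$$

The stream is therefore a fixed function of the data of $k$ and of the independent i.i.d. sequence $z_i[\omega]$. The claim follows by subadditivity of total variation. ∎

### B. Attaining the Exponent

Let $K_m(V)$ denote the $m$-th cumulant tensor of a random vector $V$, and put $K_m^{(s)}=K_m(z^{(s)})$. Cumulants are homogeneous and add over independent sums. Hence $Y=z_1[\omega]$ satisfies

$$
K_m(Y)=\sum_{s=1}^Sp_m(\omega^{(s)})\,K_m^{(s)}.\tag{5}
$$

The method of [1] uses the case $m=1$. We use only higher orders, under the following condition.

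**Assumption 3 (Cumulant Diversity).** There are $m_0\ge1$ and $\Gamma>0$ such that, for every $m>m_0$ and $g\in\mathbb R^S$,

$$
\Big\|\sum_sg_sK_m^{(s)}\Big\|\ge m^{-\Gamma m}\|g\|_\infty .\qquad\square
$$

**Theorem 3 (Cube-Root Upper Bound).** *Under Assumptions 1 and 3, for all $N\ge2$, $\tau\ge1$ and $0<\epsilon<1$,*

$$
\boxed{\;T^\star(N,\tau,\epsilon)\le\exp\!\big(C\,(N/\epsilon)^{1/3}\log(N\tau/\epsilon)\big)\;}
$$

*Proof.* See Appendix C.

**Remark 2 (Origin of the Exponent).** Informally, time $e^M$ reveals about $M$ power sums, up to logarithms. At most $M$ weights exceed $1/M$, and these can be accounted for individually. The others lie in $[0,1/M]$, where polynomials of degree $M$ resolve a neighborhood of zero only down to scale $M^{-3}$. Since $N$ weights of that size carry influence $N/M^3$, accuracy $\epsilon$ calls for $M\approx(N/\epsilon)^{1/3}$. □

### C. Diversity Models

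We consider two families, for arbitrary $S\ge2$.

- *Beta models.* The true distributions are $\mathrm{Beta}(a_s,2)$, with any fixed $a_s>0$. The likelihoods are $\mathrm{Beta}(\alpha_{\theta s},2)$, and the parameters are the $\alpha_{\theta s}>0$.
- *Finite-alphabet models.* Each sub-network has a fixed finite alphabet with at least two symbols. The parameters are the positive probability vectors $f^{(s)}$ and $L^{(s)}(\cdot|\theta)$.

In both families the senders have the exponential moment required by Assumption 1.

**Theorem 4 (Generic Behavior).** *Let $H\ge3$. In either family, Lebesgue-almost every parameter satisfies Assumptions 2 and 3, and has $\operatorname{rank}(\Lambda)=S$ if $H\ge S$. For such a parameter, under Assumption 1, for fixed $\tau$ and fixed sufficiently small $\epsilon$, as $N\to\infty$,*

$$
\boxed{\;T^\star=O(1)\ \text{ if }H\ge S,\qquad T^\star=\exp\!\big(N^{1/3+o(1)}\big)\ \text{ if }H<S\;}
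$$

*Proof.* See Appendix D.

The Beta experiment in [1] has $H=S=3$, $a_s=s+1$, and randomly perturbed likelihood parameters. Suppose a fourth sending sub-network is added by the same recipe. With probability one, topology learning remains possible, but its worst-case time changes from bounded to $\exp(N^{1/3+o(1)})$.

### D. Gaussian Models

**Proposition 1 (Exact Indistinguishability).** *Under Assumption 1, suppose every $z^{(s)}$ is Gaussian, possibly degenerate, and $\operatorname{rank}(\Lambda)<S$. Then $T^\star=\infty$ for $N\ge2S+1$ and $\epsilon\le1/(30S)$.*

*Proof.* Choose $\chi$ with $\Lambda\chi=0$ and $\|\chi\|_\infty=1$. Let $x_s=1/S$ and $x'=x-3\epsilon\chi$, so that all entries lie in $[0.9/S,\,1.1/S]$. Two positive numbers with sum $a$ can have any sum of squares in $[a^2/2,a^2)$. We can therefore split each $x_s$ and each $x'_s$ between two agents with sum of squares $3/(4S^2)$.

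The Gaussian vectors $z_1[\omega]$ and $z_1[\omega']$ then have equal means and covariances. By Lemma 1, the two streams have the same law, although $\|x-x'\|_\infty=3\epsilon$. ∎

In particular, the failure for structured Gaussian models with $S>2$ in [1, Theorem 2] extends to every estimator in the worst case.

## V. Feasibility vs. Observation Time

The rank condition of [1] has a meaning beyond the estimator for which it was derived. Under Assumptions 1 and 2, it is exactly the condition for learning to every fixed accuracy in a time independent of the network size. Diversity of cumulants allows the observer to do without it, at the price given by (1).

Some limits of these results should be noted.

- A logarithmic factor separates the two sides of (1).
- The bounds are worst-case, and particular networks may be much easier. For finite alphabets, our hard networks use some exponentially small weights.
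- The upper bound relies on independence across agents, which [1] does not require. We make no claim about its computational cost.
- Assumption 3 cannot hold for $H=2$, where the cumulants are scalars. Theorem 2 still applies there, but we do not know whether its exponent is sharp.

## Appendix A: Weights with Matching Power Sums

Each agent contributes one weight, so we need to match power sums with unit multiplicities. The first lemma is a variant of Kane's quadrature theorem ([13, Prop. 20], [14, Prop. 2.1]) that allows atoms. We include a proof.

**Lemma 2.** *Let $\nu$ be a measure on $[0,\pi]$ of integer mass $n$ that dominates $M+1$ times Lebesgue measure. There are $\vartheta_1,\dots,\vartheta_n\in[0,\pi]$ such that $\sum_jP(\vartheta_j)=\int P\,d\nu$ for every cosine polynomial $P$ of degree at most $M$.*

*Proof.* Let $\mathcal K$ be the compact convex set of even, mean-zero, real trigonometric polynomials of degree at most $2M$ that are bounded by $M$ in absolute value. For $q\in\mathcal K$, the function

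$$
F_q(\vartheta)=\nu([0,\vartheta])+\int_0^\vartheta q
$$

is nonnegative, right-continuous and strictly increasing, with $F_q(\pi)=n$. Thus $\lfloor F_q+1/2\rfloor$ is the distribution function of $n$ unit masses $\vartheta_j(q)$. Put $g_q=F_q-\lfloor F_q+1/2\rfloor$, so that $|g_q|\le1/2$. Integration by parts gives

$$
\sum_jP(\vartheta_j(q))=\int P\,d\nu+\int_0^\pi Pq+\int_0^\pi P'g_q.\tag{6}
$$

Let $\mathcal F(t)=\sum_{|j|<M}(1-|j|/M)e^{\mathrm ijt}\ge0$ be the Fejér kernel, and let $R(t)=-2M\sin(Mt)\mathcal F(t)$. The Fourier coefficients of $R$ equal $\mathrm ij$ for $|j|\le M$, and the average of $|R|$ is at most $2M$. Extend $g_q$ to an odd periodic function and define

$$
\Phi(q)(\vartheta)=\frac1{2\pi}\int_{-\pi}^{\pi}g_q(\vartheta-t)R(t)\,dt.
$$

Then $\Phi(q)\in\mathcal K$. Comparing Fourier coefficients gives $\int_0^\pi P\,\Phi(q)=-\int_0^\pi P'g_q$.

Since $F_q$ takes half-integer values at only finitely many points, $q\mapsto g_q$ is continuous into $L^1$ by bounded convergence. Hence $\Phi$ is continuous, and Brouwer's theorem gives a fixed point. At this point the last two terms of (6) cancel. ∎

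**Lemma 3.** *There is an absolute constant $C_0$ such that, for all $M\ge2$ and $\gamma>0$, there are vectors $u,v\in[M^{-2},2]^n$ with*

$$
p_1(u)-p_1(v)=\gamma,\qquad p_m(u)=p_m(v)\quad(2\le m\le M),
$$

$$
n\le C_0(M+\gamma M^2),\qquad p_1(u)\le C_0(M+\gamma).
$$

*Proof.* Put $a=M^{-2}$. Let $t_0,\dots,t_M$ be the extremal points of the Chebyshev polynomial $\mathsf T_M$ transplanted to $[a,1]$, and let $l_j$ be their Lagrange basis polynomials. The signs of $l_j(0)$ alternate, so

$$
\sum_j|l_j(0)|=\mathsf T_M\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{M+1}{M-1}\Big)^M\le9.
$$

With $\delta_t$ the unit mass at $t$, define the signed measure

$$
\sigma=\gamma\sum_j\frac{l_j(0)}{t_j}\,(\delta_{2t_j}-\delta_{t_j}).
$$

Its $m$-th moment is $\gamma(2^m-1)\sum_jl_j(0)t_j^{m-1}$. This equals $\gamma$ for $m=1$, and vanishes for $m=0$ and $2\le m\le M$. The positive and negative parts $\sigma^\pm$ therefore have equal mass, at most $9\gamma M^2$. Each has first moment at most $27\gamma$.

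Parametrize $[a,2]$ by $t=a+(2-a)(1-\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$. Add the same measure $w\,d\vartheta$ to $\sigma^+$ and $\sigma^-$, choosing $w\in[M+1,M+2]$ to make their common mass an integer $n$. Polynomials in $t$ are cosine polynomials of the same degree in $\vartheta$. Applying Lemma 2 to the two measures gives $u$ and $v$, with

$$
n\le9\gamma M^2+\pi(M+2),\qquad p_1(u)\le27\gamma+2\pi(M+2).\qquad∎
$$

## Appendix B: Proof of Theorem 2

Matching power sums controls characteristic functions at low frequencies. To suppress high frequencies, we add the same group of masking agents to both networks.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and fix $s$ and $b\in(0,1)$. There are positive constants $c,C,M_0,\Delta_0$ such that, for $M\ge M_0$ and $M^{-2}\le\Delta\le\Delta_0$, there are positive vectors $w,w'$ of equal length at most $C(M^2+\Delta M^3)$ with*

$$
p_1(w)\le b,\qquad p_1(w)-p_1(w')=\Delta,\qquad 
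\mathrm{TV}\Big(\sum_jw_j\bar z_j,\sum_jw'_j\bar z_j\Big)\le Ce^{-cM}.
$$

*Here the $\bar z_j$ are independent copies of $z^{(s)}-\mathbb Ez^{(s)}$.*

*Proof.* The claim is trivial if $z^{(s)}$ is constant. Otherwise we represent $\bar z_j$ as a linear image of a centered vector $y_j\in\mathbb R^r$.

- In case (a), $y_j$ is $\bar z_j$ in coordinates on its linear span.
- In case (b), encode the $r+1$ possible values by $y_j^\circ\in\{0,e_1,\dots,e_r\}$, and put $y_j=y_j^\circ-\bar y$, where $\bar y=\mathbb Ey_j^\circ$.

It suffices to prove the bound for the $y_j$. We write $X\approx X'$ when $\mathrm{TV}(X,X')\le Ce^{-cM}$. Terms in a sum of random vectors are taken to be independent.

We use two small constants. First $\kappa$ is chosen, depending only on $b$ and the law of $y_j$, as specified in Steps 2 and 3. Then $\beta$ is chosen as specified in Step 1.

*Step 1: Smoothing.* Apply Lemma 3 with $\gamma=\Delta M/\beta$, and multiply the resulting vectors by $\beta/M$. We obtain $u,v\in[\beta M^{-3},2\beta/M]^n$ with equal power sums of orders $2,\dots,M$. For $\beta$ and $\Delta_0$ small,

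$$
p_1(u)-p_1(v)=\Delta,\qquad n\le C(M+\Delta M^3),\qquad p_1(u)\le C_0(\beta+\Delta)\le b/2.
$$

Let $X=\sum_ju_jy_j$ and $X'=\sum_jv_jy_j$. Let $G$ be a sum of $M$ independent uniform vectors on $[0,h]^r$, where $\kappa\le hM\le2\kappa$. We claim that

$$
X+G\approx X'+G.\tag{7}
$$

By the exponential moment, there is $\rho_0>0$ such that $\log\mathbb E\exp(\zeta\langle a,y_1\rangle)$ is analytic and bounded by $1$ on $|\zeta|\le\rho_0$, for every real unit vector $a$. Its $m$-th Taylor coefficient is at most $\rho_0^{-m}$ in modulus, and those of orders $0$ and $1$ vanish.

Put $\Xi=\rho_0M/(4\beta)$. At a frequency $\nu$ with $\|\nu\|\le\Xi$, we have $u_j\|\nu\|,\,v_j\|\nu\|\le\rho_0/2$. The terms of orders $2,\dots,M$ in the log-characteristic functions of $X$ and $X'$ coincide. These functions therefore differ by at most $2n2^{-M}$. So do the characteristic functions, because the exponential is $1$-Lipschitz on the left half-plane.

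Require also $\beta\le\rho_0\kappa/(16\sqrt r)$. For $\|\nu\|>\Xi$, the characteristic function of $G$ then has modulus at most

$$
\Big(\frac{2\sqrt r}{h\|\nu\|}\Big)^M\le2^{-M}\Big(\frac{\Xi}{\|\nu\|}\Big)^M.
$$

Since $n\le CM^3$, Fourier inversion shows that the densities of $X+G$ and $X'+G$ differ everywhere by at most $CM^{r+3}2^{-M}$. Integrate this bound over the ball of radius $M$. Outside the ball each law has mass at most $Ce^{-cM}$, by Jensen's inequality, $p_1(u),p_1(v)\le1$, and $\|G\|\le2\kappa\sqrt r$. This proves (7).

*Step 2: Masking in case (a).* The convolution square of a bounded integrable function is continuous. Hence, for some $j_0$ and $\alpha>0$, the law of a sum of $j_0$ copies of $y_1$ dominates $\alpha$ times the uniform law on a cube of some side $l$.

We use the standard splitting device. Generate each such sum by tossing a coin with heads probability $\alpha$, drawing from the uniform law on heads and from the residual law on tails. By the Chernoff bound, among $\lceil2/\alpha\rceil M$ groups at least $M$ show heads, except with probability at most $e^{-M/4}$.

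Take this many groups of $j_0$ agents, all with weight $h/l$, where $h=\kappa/M$. Their total weight is $j_0\lceil2/\alpha\rceil\kappa/l$, which is at most $b/2$ for small $\kappa$. Conditionally on any coin outcome with at least $M$ heads, their contribution is $G$ plus an independent vector. Append these weights to both $u$ and $v$. The lemma follows from (7).

*Step 3: Masking in case (b).* For large $M$, we can choose $\eta$ so that $\Delta/\eta$ is an integer and $h=2^M\eta\in[\kappa/M,2\kappa/M]$. Round the partial sums of $u$ and $v$ down to $\eta\mathbb Z$, and take successive differences. This gives $\tilde u,\tilde v$ with entries in $\eta\mathbb Z$ and

$$
p_1(\tilde u)-p_1(\tilde v)=\Delta.
$$

Each entry moves by less than $\eta$, so it stays positive for large $M$. Let $\tilde X,\tilde X'$ be the corresponding weighted sums of the $y_j$.

Translating $G$ by a vector $a$ changes its law by at most $\|a\|_1/h$. Rounding moves $X$ and $X'$ by at most $2n\eta$ in $\ell_1$ norm. Thus (7) gives $\tilde X+G\approx\tilde X'+G$.

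Choose $\rho\in[\eta,2\eta)^r$ with $\Delta\bar y-\rho\in\eta\mathbb Z^r$. Then

$$
\tilde X+p_1(\tilde u)\bar y=Z,\qquad \tilde X'+p_1(\tilde u)\bar y=Z'+\rho,
$$

where $Z$ and $Z'$ take values in $\eta\mathbb Z^r$. Since $\|\rho\|_1/h\le2r2^{-M}$, we have $Z+G\approx Z'+G$.

For $\zeta>0$, let $G_\zeta$ be a sum of $M$ independent uniform vectors on $\zeta\{0,\dots,2^M-1\}^r$. The vector $G$ is $G_\eta$ plus an independent vector in $[0,M\eta]^r$. A lattice translation $a$ changes the law of $G_\eta$ by at most $\|a\|_1/h$. So $G$, rounded down to $\eta\mathbb Z^r$, is within distance $rM2^{-M}$ of $G_\eta$. Rounding both sides of $Z+G\approx Z'+G$ therefore gives

$$
Z+G_\eta\approx Z'+G_\eta.
$$

Shifting coordinate $j$ of $G_{\rho_j}$ by $\rho_j$ changes its law by at most $2^{-M}$. With $G^*=G_\eta+\sum_{j=1}^rG_{\rho_j}$, it follows that $Z+G^*\approx Z'+\rho+G^*$. Equivalently,

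$$
\tilde X+G^*\approx\tilde X'+G^*.\tag{8}
$$

It remains to produce $G^*$ with agents. The law of a sum of $r$ copies of $y_1^\circ$ dominates $\alpha$ times the uniform law on $\{0,1\}^r$, for some $\alpha>0$. For each $\zeta\in\{\eta,\rho_1,\dots,\rho_r\}$ and each $j=0,\dots,M-1$, take $\lceil2/\alpha\rceil M$ groups of $r$ agents with weight $2^j\zeta$. Toss coins as in Step 2.

Except with probability at most $(r+1)Me^{-M/4}$, every pair $(\zeta,j)$ has at least $M$ heads. The resulting uniform binary digits assemble into $G^*$, and the remaining contribution is independent of it given the coins. This mask has $O(M^2)$ agents. Its total weight is at most $4r(r+1)\lceil2/\alpha\rceil\kappa$, which is at most $b/2$ for small $\kappa$. Append it to both $\tilde u$ and $\tilde v$, and use (8). ∎

*Proof of Theorem 2.* Choose $\chi$ with $\Lambda\chi=0$ and $\|\chi\|_\infty=1$. Put

$$
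b=\tfrac12\min_sx_s^\circ,\qquad M=\lfloor c_1(N/\epsilon)^{1/3}\rfloor,
$$

with $c_1$ a small constant. For each $s$ with $\chi_s\ne0$, apply Lemma 4 with $\Delta=3\epsilon|\chi_s|$. Its conditions hold for small $\epsilon_0$ and large $N_0$, because $\epsilon M^2\ge c\sqrt N$. Assign $w$ to the first network and $w'$ to the second if $\chi_s>0$, and the reverse if $\chi_s<0$.

Add one more agent to every sub-network. Give it the same weight in both networks, chosen so that $x_s=x_s^\circ$. This weight is at least $b$, and $x'=x^\circ-3\epsilon\chi$. Since $\Lambda\chi=0$, both weight vectors sum to one and $\mathbb Ez_1[\omega]=\mathbb Ez_1[\omega']$. Independence across sub-networks and Lemma 4 now give

$$
\mathrm{TV}(z_1[\omega],z_1[\omega'])\le Ce^{-cM}.
$$

As $\epsilon\ge N^{-1/2}$, the number of agents is at most

$$
C(M^2+\epsilon M^3)+S+1\le C(c_1^2+c_1^3)N+S+1\le N
$$

for small $c_1$ and large $N$. Lemma 1 yields the three stated properties, after decreasing $c$.

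Finally, the events $\{\|\widehat x-x\|_\infty\le\epsilon\}$ and $\{\|\widehat x-x'\|_\infty\le\epsilon\}$ are disjoint. Success with probability $2/3$ on both networks thus requires total variation distance at least $1/3$. ∎

## Appendix C: Proof of Theorem 3

We first show that higher power sums determine the first one stably.

**Lemma 5.** *Let $u,v\in[0,1]^N$ each have sum at most one. Let $J\ge2$ and $M=3m_0J$. If $|p_m(u)-p_m(v)|\le\delta$ for $m_0<m\le M$, then*

$$
|p_1(u)-p_1(v)|\le m_0N/J^3+(2J^3)^M\delta.
$$

*Proof.* Define the polynomial $F$ of degree $J-1$ by

$$
F(t)=\frac{\sin^2(J\vartheta)}{J^2\sin^2\vartheta},\qquad Jt=\sin^2\vartheta.
$$

We have $F(0)=1$. On $[0,1/J]$ we have $0\le F\le1$ and $tF(t)\le J^{-3}$. The zeros of $F$ are the numbers $J^{-1}\sin^2(\pi j/J)$ with $0<j<J$, all at least $J^{-3}$.

Call an entry of $u$ or $v$ *large* if it exceeds $1/J$. There are at most $2J-2$ large entries. Put

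$$
P(t)=F(t)\prod_{w\text{ large}}(1-t/w),\qquad Q(t)=t\,(1-P(t))^{m_0}.
$$

Since $P(0)=1$, the polynomial $Q$ contains only monomials of degrees $m_0+1,\dots,M$. The polynomial $P$ has fewer than $3J$ zeros, all at least $J^{-3}$. Hence the absolute values of the coefficients of $Q$ sum to at most $(2J^3)^M$.

At a large entry, $Q(t)=t$. At any other entry, $0\le P\le F\le1$, so

$$
0\le t-Q(t)\le m_0\,tP(t)\le m_0/J^3.
$$

Thus $p_1(u)-\sum_jQ(u_j)$ and $p_1(v)-\sum_jQ(v_j)$ both lie in $[0,m_0N/J^3]$. The two sums of values of $Q$ differ by at most $(2J^3)^M\delta$. ∎

Next, we extract the cumulants of $Y=z_1[\omega]$ from the filtered stream. Two windows whose lengths differ by one have nearly the same boundary effects, and these cancel.

**Lemma 6.** *Under Assumption 1, for each $C_1>0$ there is $C$ with the following property. For $M\ge2$, one can compute estimates $\widehat K_m$ from the first $(\tau M)^{CM}$ beliefs such that, on every network satisfying (3), with probability at least $2/3$,*

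$$
\max_{m\le M}\|\widehat K_m-K_m(Y)\|\le M^{-C_1M}.
$$

*Proof.* Take an integer $I\ge16\tau$, and divide time into $n_0$ blocks of length $2I+1$. At the last instant $i$ of a block, form $W_D=\lambda_i-\lambda_{i-D}$ for $D\in\{I,I+1\}$. By (2),

$$
W_D=\sum_{t=0}^{D-1}z_{i-t}[\pi_t]+\sum_{t=0}^{i-D-1}z_{i-D-t}[\pi_{t+D}-\pi_t].
$$

Replace every $\pi_t$ with $t\ge I$ by $\omega$, and call the result $V_D$. Then

$$
V_I=\sum_{t<I}z_{i-t}[\pi_t]+\sum_{t<I}z_{i-I-t}[\omega-\pi_t],
$$

$$
V_{I+1}=\sum_{t<I}z_{i-t}[\pi_t]+z_{i-I}[\omega]+\sum_{t<I}z_{i-I-1-t}[\omega-\pi_t].
$$

These vectors use only data from their own block, so they are i.i.d. across blocks. Moreover, $V_{I+1}$ has the law of $V_I$ plus an independent copy of $Y$. Therefore

$$
K_m(Y)=K_m(V_{I+1})-K_m(V_I).\tag{9}
$$

Each $\pi_t$ appears at most twice in $W_D$. By (4), the replacement changes the coefficients by at most $16\tau2^{-I/\tau}\le I2^{-I/\tau}$ in $\ell_1$ norm. The coefficients of $V_D$ and of $W_D$ have $\ell_1$ norm at most $4I$.

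Put $R=8BIM$. By Minkowski's inequality, the $L^{2M}$ norms of $V_D$ and $W_D$ are at most $R$, and that of $W_D-V_D$ is at most $R2^{-I/\tau}$. For $m\le M$, telescoping and Hölder's inequality give

$$
\mathbb E\|W_D^{\otimes m}-V_D^{\otimes m}\|\le mR^m2^{-I/\tau}.
$$

The average of $V_D^{\otimes m}$ over the blocks has root mean square error at most $R^m/\sqrt{n_0}$. By Markov's inequality, with probability at least $2/3$, the block average of $W_D^{\otimes m}$ is within $\varrho R^m$ of $\mathbb EV_D^{\otimes m}$ for both values of $D$ and all $m\le M$, where

$$
\varrho=6M^2\big(n_0^{-1/2}+2^{-I/\tau}\big).
$$

The moment–cumulant formula writes $K_m$ as a sum over at most $M^M$ set partitions. Each term is a tensor product of at most $M$ moment tensors, with permuted indices and a coefficient of modulus at most $M^M$. Insert the block averages into this formula, and define $\widehat K_m$ through (9). If $\varrho\le1$, another telescoping gives

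$$
\|\widehat K_m-K_m(Y)\|\le2M(2M^2R)^M\varrho.
$$

Take $I=\lceil C_2\tau^2M^2\rceil$ and $n_0=\lceil(\tau M)^{C_3M}\rceil$, first with $C_2$ and then with $C_3$ sufficiently large. The right side is then at most $M^{-C_1M}$, and the time used is $(2I+1)n_0\le(\tau M)^{CM}$. ∎

*Proof of Theorem 3.* Put $J=\lceil(2m_0N/\epsilon)^{1/3}\rceil$ and $M=3m_0J$, and apply Lemma 6. Among all vectors $\widehat\omega^{(1)},\dots,\widehat\omega^{(S)}\in[0,1]^N$, each with sum at most one, choose a minimizer of

$$
\max_{m_0<m\le M}\Big\|\widehat K_m-\sum_sp_m(\widehat\omega^{(s)})K_m^{(s)}\Big\|.
$$

Output $\widehat x_s=p_1(\widehat\omega^{(s)})$. The true weights, padded with zeros, are feasible. On the event of Lemma 6, equation (5) and Assumption 3 therefore give

$$
|p_m(\widehat\omega^{(s)})-p_m(\omega^{(s)})|\le2M^{(\Gamma-C_1)M}\qquad(m_0<m\le M).
$$

By Lemma 5,

$$
|\widehat x_s-x_s|\le\epsilon/2+2(2J^3)^MM^{(\Gamma-C_1)M}.
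$$

Since $1/\epsilon\le J^3$ and $J\le M$, the last term is at most $\epsilon/2$ for a large constant $C_1$. The time used is at most $(\tau M)^{CM}$, with $M\le C(N/\epsilon)^{1/3}$. ∎

## Appendix D: Proof of Theorem 4

Suppose $v_1,\dots,v_S$ are nonzero and pairwise non-parallel. Then, for $m\ge S$,

$$
\Big\|\sum_sg_sv_s^{\otimes m}\Big\|\ge C^{-m}\|g\|_\infty.\tag{10}
$$

To see this, fix $s$. For each $s'\ne s$, choose a unit vector orthogonal to $v_{s'}$ but not to $v_s$. Take the inner product of the sum with the tensor product of these $S-1$ vectors and $m-S+1$ copies of $v_s/\|v_s\|$. Only term $s$ survives, which proves (10).

*Beta models.* Here $z^{(s)}$ is a constant plus $v_s\log\xi$, where $v_s(\theta)=\alpha_{\theta s}-\alpha_{Hs}$. As $H\ge3$, the $v_s$ are nonzero and pairwise non-parallel for almost every parameter. Assumption 2(a) holds because $\log\xi$ has a density. From

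$$
\mathbb E\xi^t=\frac{a_s(a_s+1)}{(a_s+t)(a_s+1+t)}
$$

we obtain, for $m\ge2$,

$$
K_m^{(s)}=(-1)^m(m-1)!\,\big(a_s^{-m}+(a_s+1)^{-m}\big)\,v_s^{\otimes m}.
$$

Assumption 3 follows from (10).

*Finite-alphabet models.* Assumption 2(b) is immediate. Let $v_s$ be the difference between the values of $z^{(s)}$ at the first two symbols. For almost every choice of likelihoods these vectors are nonzero and pairwise non-parallel. Fix such a choice.

Let $\mathcal D_m$ be the Gram determinant of $K_m^{(1)},\dots,K_m^{(S)}$. It is a polynomial of degree at most $2mS$ in the true distributions. These range over a product $\mathcal P$ of closed simplices, of some dimension $d$.

If $f^{(s)}=(p,1-p,0,\dots,0)$ and $m\ge2$, then $K_m^{(s)}=\kappa_m(p)v_s^{\otimes m}$. The Bernoulli cumulant $\kappa_m(p)$ is a polynomial of degree $m$ with leading coefficient $\pm(m-1)!$. By Chebyshev's extremal property, $\max_{[0,1]}|\kappa_m|\ge4^{-m}$. With (10), this gives $\max_{\mathcal P}\mathcal D_m\ge C^{-m}$ for $m\ge S$.

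We now use the Brudnyi–Ganzburg inequality [15]. For a real polynomial $P$ of degree at most $D$, a convex body $\mathcal P\subset\mathbb R^d$, and a measurable $E\subset\mathcal P$ of positive volume,

$$
\sup_{\mathcal P}|P|\le\big(4d\,|\mathcal P|/|E|\big)^D\sup_E|P|.
$$

It follows that the set where $\mathcal D_m<(4dm^2)^{-2mS}\max_{\mathcal P}\mathcal D_m$ has relative volume at most $m^{-2}$. By the Borel–Cantelli lemma, almost every point of $\mathcal P$ satisfies $\mathcal D_m\ge m^{-Cm}$ for all large $m$.

The moment–cumulant formula also gives $\|K_m^{(s)}\|\le m^{Cm}$. The smallest eigenvalue of the Gram matrix is therefore at least $m^{-Cm}$, with a larger $C$. This is Assumption 3, and Fubini's theorem makes it hold for almost every parameter.

*Rank.* Let $H\ge S$, and consider an $S\times S$ minor of $\Lambda$ that includes the last row. In both families it is an analytic function of the parameters on a connected open set. For fixed true distributions, the divergences $d_{\theta s}$ can be varied independently over intervals, so this function is not identically zero. Hence it is nonzero almost everywhere, in agreement with [1, Theorem 3]. For $H<S$, the rank is automatically deficient. The estimates for $T^\star$ now follow from Theorems 1–3. ∎
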